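# The Limits of Continuous Markdowns for an Expiring Item with Strategic Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A seller commits to a continuous, non-increasing price schedule for one expiring item and pays a linear cost while she waits. Patient, strategic buyers arrive by a Poisson process. Choi, Kwon and Min (2025), who introduced this model, left open what the best schedule earns and how close simple schedules come to it.

**Methodology/results:** We allow any atomless valuation distribution with bounded support, regular or not. We prove that every symmetric pure equilibrium of every schedule has the same expected revenue and waiting time as a lottery over *cutoff policies*. Such a policy sells immediately above a constant valuation cutoff and otherwise holds an auction at the deadline. Each cutoff policy is a limit of equilibrium outcomes, so the seller's optimal value is a maximum over two numbers. If waiting costs at least the largest revenue rate of a fixed price, a constant price is exactly optimal. Otherwise, no schedule beats the utility of the best constant price by more than an explicit factor below $\pi^2/6$. For every arrival rate, horizon and waiting cost, we construct distributions that approach this factor.

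**Managerial implications:** Under uniform valuations, a constant price is either optimal or earns at least a sharp fraction of the optimum, numerically $85.7\%$. As this market thickens, with the horizon and a positive waiting cost fixed, the shortfall of a constant price is exponentially small in the square root of the arrival rate. The shortfall of the best linear discount from the top valuation, the policy previously recommended for thick markets, decays only as the inverse square root.

## 1 Introduction

A person who resells a concert ticket online has one item and a deadline. She would like to sell soon, and she can announce in advance how her price will fall. Buyers use the ticket on the same evening whenever they buy it, so only the risk of losing it to a rival keeps them from waiting.

Choi, Kwon and Min (2025), henceforth CKM, model this market with arrival rate $\lambda$, horizon $T$, uniform valuations and a seller's waiting cost $\beta$ per unit time. They analyze equilibria in *value-based threshold* (VBT) strategies. From two simplified models, they recommend a constant price for thin markets and the linear discount $1-\beta t$ for thick markets. They close by asking for a description of the optimal schedule, for formal guarantees on simple schedules, and for an explanation of the good numerical performance of constant prices. These requests lead to one question: *how much can any schedule gain over a constant price?*

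Two difficulties stand in the way. An arbitrary schedule may induce an equilibrium that is not VBT, in which a buyer of a given valuation buys at once at some arrival times and waits at later ones. Also, the optimal mechanism is not a tight benchmark for general valuations, because continuous schedules may earn only about half as much. Our two contributions work directly with the equilibria.

**The outcomes that schedules can reach.** Let valuations be atomless and bounded. Theorem 1 shows that every symmetric pure equilibrium of a continuous, non-increasing schedule matches a lottery over cutoff policies. The match is exact in expected revenue, in expected waiting time and in the distribution of the winner's valuation. Conversely, VBT equilibria approach the revenue and waiting time of every cutoff policy. The seller's problem thus has two variables, and the restriction to VBT equilibria costs her nothing.

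**Sharp limits on simple schedules.** Under the same assumptions, Theorem 2 shows that a constant price is optimal when $\beta\ge\lambda\max_c c(1-F(c))$, where $F$ is the valuation distribution. Below this threshold, the supremum over $F$ of the ratio between the optimal utility and the best constant-price utility is exactly
$$
\rho(\lambda T),\qquad\text{where}\qquad \rho(x):=1+\int_0^x\frac{e^y-1-y}{(e^y-1)^2}\,dy. \tag{1}
$$
This factor increases from $1$ to $\pi^2/6$ and does not depend on $\beta$.

For uniform valuations, Theorem 3 gives the optimum in closed form and the sharp guarantee of a constant price. Theorem 4 then fixes $\beta>0$ and $T$ and lets $\lambda\to\infty$. The best schedule of the form $\max\{1-mt,0\}$ falls short of the optimum by about $0.34\sqrt{\beta/\lambda}$. A constant price falls short by at most $e^{-T\sqrt{\lambda\beta}}$. This reverses CKM's ranking of the two policies in the thick-market limit.

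### 1.1 Related Works

The closest structural result is that of Board and Skrzypacz (2016). They derive the optimal mechanism for forward-looking buyers when virtual values are increasing. With one unit and stationary arrivals, it uses a constant cutoff and a final auction. The shape of our optimal policy is theirs, and the optimal allocation in Theorem 3(i) is what their approach gives with a waiting cost in place of discounting. What is new is that this shape describes *all* equilibrium outcomes of continuous schedules, up to lotteries. It therefore remains optimal for irregular distributions, where such schedules may be unable to implement the ironing of Myerson (1981).

Briceño-Arias et al. (2017) optimize continuous schedules for impatient buyers. With two valuation types they obtain a fixed price or a steep final markdown, and for general distributions they give a numerical control approach. Wang (1993) compares posted prices with auctions under selling costs. Pitz and Ferraz (2026) compare posted prices with descending clocks under waiting costs, without strategic waiting.

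Chen et al. (2019) prove revenue guarantees for static prices against forward-looking buyers, including a factor $1-1/e$ for one product under regularity. Dütting et al. (2016) give tight revenue gaps between static and dynamic prices for buyers who cannot wait. Our objective is revenue net of a cost, so multiplicative revenue guarantees do not directly carry over.

The constant $\pi^2/6$ was found by Jin et al. (2020) as the gap between a static second-price auction with a reserve and a single price. Our extremal distribution adapts their idea of making all prices equally profitable. Theorem 2 shows that no continuous markdown enlarges this gap, whatever the waiting cost. We also use Myerson's envelope formula and the view of an allocation rule as a mixture of posted prices (Bulow and Roberts, 1989). Proposition 4 adapts the standard factor-two bound and example for irregular distributions (see Hartline, 2013).

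### 1.2 Paper Organization

Section 2 states the model. Section 3 characterizes equilibrium outcomes. Section 4 derives the limits on constant and linear schedules, and Section 5 concludes. Appendix A contains the proofs.

## 2 Problem Setup

We use the model of CKM with a general valuation distribution.

### 2.1 The Market Model

One item is offered during $[0,T]$. A *schedule* is a continuous, non-increasing function $p:[0,T]\to\mathbb R_+$, announced at time $0$. Buyers arrive by a Poisson process of rate $\lambda>0$. Their valuations are independent, with a continuous distribution function $F$ such that $F(0)=0$ and $\bar v:=\min\{v:F(v)=1\}$ is finite. These assumptions hold throughout, except that Proposition 4 allows $p$ to jump.

A buyer's private type $(v,\alpha)$ is his valuation and arrival time. Types form a Poisson process with intensity measure $d\mu=\lambda\,dF(v)\,d\alpha$. We write
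$$
q(v):=\lambda T(1-F(v)),\qquad h(y):=\frac{1-e^{-y}}{y},\qquad \Gamma(y):=1-(1+y)e^{-y},
$$
with $h(0)=1$. Thus $q(v)$ is the expected number of buyers with valuation above $v$, and $\Gamma(y)$ is the probability that a Poisson variable of mean $y$ is at least two. Note that $h'(y)=-\Gamma(y)/y^2$.

### 2.2 Buyer's Decision Problem

A buyer of type $(v,\alpha)$ picks a target time in $[\alpha,T]\cup\{\infty\}$. The item is sold at the earliest target $\tau^*$ if it is finite, with ties broken uniformly at random. The winner receives $v-p(\tau^*)$, and the other buyers receive zero.

An *equilibrium* is a measurable strategy $\sigma$ such that $\sigma(v,\alpha)$ is the earliest optimal target of each type when all rivals follow $\sigma$. This is CKM's symmetric equilibrium. It is *VBT* if $\sigma(v,\alpha)=\max\{w(v),\alpha\}$ for some function $w$. We do not assume this form.

### 2.3 Seller's Decision Problem

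The seller's utility is $U=R-\beta W$, where $\beta\ge0$ and
$$
R=\mathbb E\big[p(\tau^*)\,\mathbb I\{\tau^*<\infty\}\big],\qquad W=\mathbb E\big[\min\{\tau^*,T\}\big].
$$
Let $U^{\rm dyn}$ be the supremum of $U$ over all schedules and all their equilibria. Our upper bounds hold in every equilibrium, and each construction exhibits the equilibrium that it uses.

Under a constant price $c$, buyers with $v\ge c$ buy on arrival. The seller then obtains
$$
u(c):=h(q(c))\,\big(c\,q(c)-\beta T\big).
$$
Define
$$
U^{\rm con}:=\max_{c\in[0,\bar v]}u(c),\qquad \bar\beta:=\lambda\max_c c\,(1-F(c)).
$$
Then $U^{\rm con}>0$ if and only if $\beta<\bar\beta$.

## 3 Equilibrium Analysis

In Sections 3.1 and 3.2 we fix a schedule with terminal price $r:=p(T)<\bar v$ and an equilibrium $\sigma$. Let
$$
H(t):=\mu\{\sigma\le t\},\qquad S(t):=e^{-H(t)}=\mathbb P(\tau^*>t).
$$

### 3.1 Waiting Intervals

For $v\in(r,\bar v]$, let $C_v:=\{\alpha:\sigma(v,\alpha)=\alpha\}$ be the set of times at which valuation $v$ buys on arrival. The connected components of $[0,T]\setminus C_v$ are the *waiting intervals* of $v$.

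**Proposition 1 (Structure of an equilibrium).** The function $H$ is continuous, $H(0)=0$, and the following hold for each $v\in(r,\bar v]$.

(i) The set $C_v$ is closed, contains $T$ and grows with $v$. Moreover, $\sigma(v,\alpha)=\min(C_v\cap[\alpha,T])$.

(ii) If $s<t$ and $t\in C_v$, then $H(t)-H(s)\ge q(v)(t-s)/T$.

(iii) Let $s<t$ be the endpoints of a waiting interval of $v$. Up to a $\mu$-null set, the types that target $(s,t]$ are those with valuation at least $v$ and arrival time in $(s,t]$. In particular, (ii) holds with equality.

In a VBT equilibrium each valuation has at most one waiting interval, and it starts at time $0$. Proposition 1 allows countably many. Part (iii) says that each of them behaves like a separate market that opens with no waiting buyer of valuation above $v$.

### 3.2 Payoffs under an Arbitrary Equilibrium

Let $X(v)$ be the probability that the item is sold to a buyer with valuation at least $v$. For $v\in(r,\bar v)$, define
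$$
K(v):=\sum_{I}S(s_I)\,\Gamma\big(q(v)\,|I|/T\big), \tag{2}
$$
where $I$ ranges over the waiting intervals of $v$, and $s_I$ and $|I|$ are the left endpoint and length of $I$.

**Proposition 2 (Seller's payoffs).** For $v\in(r,\bar v)$,
$$
R=r\big(1-e^{-q(r)}\big)+\int_r^{\bar v}K(z)\,dz,\qquad
\frac{X(v)}{q(v)}=h(q(r))+\int_r^vK\,d(1/q).
$$
Furthermore, $W=T\lim_{v\uparrow\bar v}X(v)/q(v)$.

Given $r$, both payoffs are affine in the single function $K$. A constant price has $K=0$, and an auction at the deadline corresponds to $K=\Gamma\circ q$. The next result restricts what can occur in between.

**Proposition 3 (Monotonicity).** The function $M(v):=K(v)/\Gamma(q(v))$ is non-increasing on $(r,\bar v)$ and takes values in $[0,1]$.

This is the main step of the analysis, because it allows us to read $M$ as the tail distribution of a random cutoff.

### 3.3 Characterization of Equilibrium Outcomes

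**Definition 1 (Cutoff policy).** For $0\le r\le a\le\bar v$, the *cutoff policy* $(r,a)$ gives the item to the first buyer with valuation above $a$, at his arrival. If there is none, it gives the item at time $T$ to the highest valuation above $r$, if any. Its revenue, waiting time and utility are defined as
$$
R(r,a):=r\big(1-e^{-q(r)}\big)+\int_r^a\Gamma(q(v))\,dv,\qquad W(r,a):=T\,h(q(a)),
$$
and $U(r,a):=R(r,a)-\beta W(r,a)$.

The policy $(c,c)$ is the constant price $c$. The policy $(r,\bar v)$ is a closing auction with reserve $r$.

**Theorem 1 (Equilibria are lotteries over cutoff policies).**

(i) Take any schedule and any equilibrium, and let $r=\min\{p(T),\bar v\}$. There is a random variable $A\in[r,\bar v]$ such that
$$
R=\mathbb E\,R(r,A),\qquad W=\mathbb E\,W(r,A),
$$
and the winner's valuation has the same distribution as under the policy $(r,A)$.

(ii) For every cutoff policy $(r,a)$, there are schedules with VBT equilibria whose revenue and waiting time converge to $R(r,a)$ and $W(r,a)$.

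Consequently,
$$
U^{\rm dyn}=\max_{0\le r\le a\le\bar v}U(r,a). \tag{3}
$$

The lottery in (i) does not depend on $\beta$. The theorem therefore describes the whole trade-off between revenue and waiting time: the equilibrium pairs $(R,W)$ and the cutoff policies have the same closed convex hull. In particular, several rounds of discounts never improve on the value (3), even when the valuation distribution has several modes.

## 4 Limits of Dynamic Pricing

We now compare $U^{\rm dyn}$ with simple schedules, first for general valuations and then for the uniform valuations of CKM.

### 4.1 General Valuations

**Theorem 2 (Largest gain over a constant price).**

(i) If $\beta\ge\bar\beta$, then $U^{\rm dyn}=U^{\rm con}$.

(ii) If $\beta<\bar\beta$, then
$$
0<U^{\rm con}\le U^{\rm dyn}\le\rho(\lambda T)\,U^{\rm con}.
$$
If, in addition, $F$ has a continuous density on $(0,\bar v)$, then $U^{\rm con}<U^{\rm dyn}$.

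(iii) For all $\lambda,T,\varepsilon>0$ and $\beta\ge0$, there is a distribution $F$ with $\beta<\bar\beta$ and $U^{\rm dyn}\ge(\rho(\lambda T)-\varepsilon)\,U^{\rm con}$.

The function $\rho$ in (1) satisfies $\rho(x)\le1+x/2$ and increases to $\pi^2/6$.

If no constant price gives the seller positive utility, then no markdown helps her at all. Otherwise a constant price secures at least $6/\pi^2\approx60.8\%$ of the optimum. In thin markets the relative gain from markdowns is at most $\lambda T/2$. CKM obtain the optimality of a constant price by granting the first buyer an exclusive right to purchase, whereas these statements hold in the full game.

Continuity of the schedule cannot be dropped.

**Proposition 4 (Price jumps).** Allow non-increasing schedules with jumps.

(i) If $\beta<\bar\beta$, every equilibrium has $U\le2U^{\rm con}$.

(ii) For every $\varepsilon>0$, there is a market with $\beta=0$ in which a schedule with one jump has an equilibrium with $U\ge(2-\varepsilon)\,U^{\rm dyn}$.

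Here $U^{\rm dyn}$ still refers to continuous schedules. A steep continuous decline serves the waiting buyers in order of valuation, while a jump serves them by lottery. The lottery can deter a high-valuation buyer from waiting, so steep schedules need not approximate a jump.

### 4.2 Uniform Valuations

For $F$ uniform on $[0,1]$ we have $\bar\beta=\lambda/4$. By Theorem 2, *a constant price is optimal if and only if $\lambda\le4\beta$*, whatever the horizon. The remaining case is as follows.

**Theorem 3 (Uniform valuations).** Let $F$ be uniform on $[0,1]$ and let $0\le\beta<\lambda/4$.

(i) The maximum in (3) is attained at $r=1/2$ and $a=1-\sqrt{\beta/\lambda}$, and
$$
U^{\rm dyn}=1-2\sqrt{\beta/\lambda}-\frac{2}{\lambda T}\Big(e^{-T\sqrt{\lambda\beta}}-e^{-\lambda T/2}\Big). \tag{4}
$$

(ii) For fixed $\lambda$ and $T$, the ratio $U^{\rm con}/U^{\rm dyn}$ is non-decreasing in $\beta$. Its infimum over all $\lambda$, $T$ and $\beta\in[0,\lambda/4)$ is
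$$
\inf_{y>0}\ \frac{e^y-2+e^{-y}}{\ell(y)-2+2e^{-\ell(y)/2}},\qquad \ell(y):=e^y-1+y. \tag{5}
$$

Numerical evaluation of (5) gives $0.857$, at $\lambda T\approx6.3$. The worst case for a constant price is a seller who does not mind waiting, and time sensitivity only improves the ratio. This accounts for the robustness that CKM observed.

### 4.3 The Thick Market Regime

We turn to the linear schedules $p_m(t)=\max\{1-mt,0\}$ with $m>0$. CKM show that $p_\beta$ is optimal for myopic buyers and compute the strategic equilibrium numerically. That equilibrium has a closed form.

**Proposition 5 (Equilibrium of a linear schedule).** Let $F$ be uniform on $[0,1]$. Put
$$
t_1=\min\{T,1/m\},\qquad D=\lambda mt_1^2,\qquad \xi_D(z)=z+\tfrac12\big(1-e^{-2(D-z)}\big),
$$
and $t_0=\sqrt{\xi_D(0)/(\lambda m)}$. The schedule $p_m$ has an equilibrium. In every equilibrium, $H=0$ on $[0,t_0]$, and on $[t_0,t_1]$ the function $H$ increases from $0$ to $D$ according to
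$$
\lambda mt^2=\xi_D(H(t)). \tag{6}
$$

Myopic buyers would give $H(t)=\lambda mt^2$. For large $D$, strategic buyers give approximately $\lambda mt^2-\tfrac12$ at the times when the sale is likely. The sale occurs when $H$ is of order one, so this correction remains significant however thick the market is.

Let $U^{\rm lin}$ be the supremum of $U$ over all $m>0$ and all equilibria of $p_m$.

**Theorem 4 (Lower bound for linear discounts).** Let $F$ be uniform on $[0,1]$, and fix $\beta>0$ and $T>0$.

(i) For $\lambda>4\beta$, we have $U^{\rm dyn}-U^{\rm con}\le e^{-T\sqrt{\lambda\beta}}$.

(ii) As $\lambda\to\infty$,
$$
U^{\rm dyn}-U^{\rm lin}=\big(2(\kappa-1)+o(1)\big)\sqrt{\beta/\lambda},\qquad
\kappa:=\int_0^\infty e^{-z}\sqrt{z+\tfrac12}\,dz>1.
$$
The slope $m=\beta$ attains this asymptotic value. Numerically, $\kappa\approx1.171$.

All these utilities tend to $1$, so the informative comparison is between the losses $1-U$. In units of $\sqrt{\beta/\lambda}$, their limits are as follows.

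| Policy and buyers | Limiting loss |
|---|---|
| Linear schedule $p_\beta$, myopic buyers | $\sqrt\pi\approx1.77$ |
| Optimum over all schedules, strategic buyers | $2$ |
| Best constant price, strategic buyers | $2$ |
| Best linear schedule $p_m$, strategic buyers | $2\kappa\approx2.34$ |

The first entry comes from $2\beta\int_0^\infty e^{-\lambda\beta t^2}dt$. The myopic model identifies the asymptotically best slope, but it predicts a utility that no schedule achieves against strategic buyers.

CKM's thick-market experiment uses $\lambda=200$, $\beta=20$ and $T=1$. There, our formulas give about $0.368$ for both $U^{\rm dyn}$ and $U^{\rm con}$, and about $0.260$ for $p_\beta$. These values do not support the near-optimality reported for that experiment.

## 5 Conclusion

For atomless, bounded valuations, the seller's choice among continuous markdowns reduces to a reserve and a cutoff. A constant price is exactly optimal when waiting is costly enough. Otherwise it is within the tight factor $\rho(\lambda T)<\pi^2/6$ of the optimum. Under uniform valuations and a fixed positive waiting cost, it also beats every linear discount from the top valuation once the market is sufficiently thick.

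The optimal value is a supremum, which we approach by schedules with an increasingly steep final decline. Our argument uses a single unit, stationary arrivals, buyers who do not discount, and a waiting cost that depends only on the expected time to sale. It would be useful to know which of these assumptions can be relaxed. We also leave open the optimal schedule when jumps are allowed.

## Appendix A: Proofs

We rescale time so that $T=1$. This replaces $\lambda,\beta,m$ by $\lambda T,\beta T,mT$ and changes no utility. Integrals against monotone or bounded-variation functions are Lebesgue–Stieltjes integrals. We write
$$
g_v(t):=(v-p(t))\,S(t).
$$

### A.1 Proof of Proposition 1

Every target in $[0,1]$ wins with probability at least $e^{-\lambda}$. Hence no buyer targets a time at which the price exceeds his valuation.

Suppose that $\delta:=\mu\{\sigma=t\}>0$ for some $t\in[0,1]$. The types with $\alpha=t$ or $v=p(t)$ form a null set, so some type with $\alpha<t$ and $v>p(t)$ targets $t$. He wins with probability $e^{-H(t-)}h(\delta)$. By targeting $s\in(\alpha,t)$ he would win with probability at least $e^{-H(t-)}$. Since $h(\delta)<1$ and $p$ is continuous, a target $s$ close to $t$ is strictly better, a contradiction. Thus $H$ is continuous, $H(0)=0$, and targeting $t$ yields expected utility $g_v(t)$.

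(i) For $v>r$ we have $g_v(1)>0$. So $\sigma(v,\alpha)$ is the earliest maximizer of $g_v$ on $[\alpha,1]$, and
$$
C_v=\{t:\ g_v(t)\ge g_v(s)\text{ for all }s\in[t,1]\}.
$$
This set is closed and contains $1$. It also contains $\sigma(v,\alpha)$. Any point of $C_v\cap[\alpha,\sigma(v,\alpha)]$ is itself a maximizer on $[\alpha,1]$, so $\sigma(v,\alpha)=\min(C_v\cap[\alpha,1])$. For $v'>v$ and $s\ge t$,
$$
g_{v'}(t)-g_{v'}(s)=g_v(t)-g_v(s)+(v'-v)\big(S(t)-S(s)\big)\ge g_v(t)-g_v(s).
$$
Therefore $C_v\subseteq C_{v'}$.

(ii) By (i), every type with valuation at least $v$ and arrival time in $(s,t]$ targets $(s,t]$. These types have measure $q(v)(t-s)$.

(iii) One inclusion was just shown. For the other, discard the null set of types with target $t$, arrival time $0$ or valuation $r$. Let $(v',\alpha)$ be a remaining type with target in $(s,t)$. Then $v'>r$, and the target lies in $C_{v'}\setminus C_v$, so $v'>v$. If $s=0$, then $\alpha>s$. If $s>0$, then $s\in C_v\subseteq C_{v'}$, and $\alpha\le s$ would force a target at most $s$. In both cases $\alpha\in(s,t]$. ∎

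### A.2 Proof of Proposition 2

We use the Mecke formula (Last and Penrose, 2017, Theorem 4.1) in the following form. For bounded measurable $f$, the expected value of $f$ at the winner's type, counted as zero if there is no sale, equals $\int_{\{\sigma<\infty\}}f\,S(\sigma)\,d\mu$.

For $v>r$, put $x(v):=\int_0^1S(\sigma(v,\alpha))\,d\alpha$. Then
$$
X(v)=\lambda\int_v^{\bar v}x\,dF\quad(v\ge r),\qquad X(r)=1-e^{-q(r)}.
$$

*Step 1: $K=X-qx$.* We split both $X(v)$ and $q(v)x(v)$ by arrival time. If $\alpha\in C_v$, all valuations at least $v$ buy on arrival. Such arrival times contribute $q(v)\int_{C_v}S(\alpha)\,d\alpha$ to each quantity.

Now take a waiting interval with endpoints $s<t$, and put $y=q(v)(t-s)$. By Proposition 1(iii), its contribution to $X(v)$ is
$$
\int_s^te^{-H}\,dH=S(s)\,(1-e^{-y}).
$$
Its contribution to $q(v)x(v)$ is $yS(t)=S(s)\,ye^{-y}$. The difference is $S(s)\Gamma(y)$. Summing over the intervals gives $X(v)-q(v)x(v)=K(v)$.

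*Step 2: revenue.* Fix $\alpha$. The function $v\mapsto\max_{t\in[\alpha,1]}g_v(t)$ is convex, vanishes at $v=r$, and has subgradient $S(\sigma(v,\alpha))$ at each $v>r$. It therefore equals $\int_r^vS(\sigma(z,\alpha))\,dz$. Averaged over $\alpha$, the expected payment of valuation $v$ is thus $vx(v)-\int_r^vx(z)\,dz$. Integrating against $\lambda\,dF$ and applying Fubini's theorem gives
$$
R=rX(r)+\int_r^{\bar v}X(z)\,dz-\int_r^{\bar v}q(z)x(z)\,dz.
$$
By Step 1, this is the stated formula.

*Step 3: the winner's valuation.* On $[r,v]$, the functions $X$ and $q>0$ are continuous and monotone, and $dX=x\,dq$. Since $dq=-q^2\,d(1/q)$,
$$
d(X/q)=(X-qx)\,d(1/q)=K\,d(1/q).
$$
Integrating from $r$ gives the second formula.

*Step 4: waiting time.* We have $W=\int_0^1S(\alpha)\,d\alpha$. Across a waiting interval $I$ of $v$, the function $S$ falls by at most $q(v)|I|\le q(v)$. Hence $0\le W-x(v)\le q(v)$. The ratio $X(v)/q(v)$ is an average of $x$ over $[v,\bar v]$, so it tends to $W$ as $v\uparrow\bar v$. ∎

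### A.3 Proof of Proposition 3

We use two inequalities.

*Merging intervals.* Fix $v\in(r,\bar v)$ and write $q=q(v)$. For any interval $J\subseteq[0,1]$ with left endpoint $s_J$, we claim that
$$
\sum_{I\subseteq J}S(s_I)\,\Gamma(q|I|)\le S(s_J)\,\Gamma(q|J|), \tag{7}
$$
where the sum is over the waiting intervals of $v$ contained in $J$. For each such $I$, either $s_I=s_J$ or $s_I\in C_v$. Proposition 1(ii) then gives
$$
S(s_I)\le S(s_J)\,e^{-q(s_I-s_J)}.
$$
Consider a Poisson process of rate $q$ started at $s_J$. The number $e^{-q(s_I-s_J)}\Gamma(q|I|)$ is the probability that its first two points both lie in $I$. These events are disjoint for different $I$, and each implies that $J$ contains at least two points. Their probabilities sum to at most $\Gamma(q|J|)$, which proves (7).

*Raising the rate.* For $L\in(0,1]$ and $0<y\le y'$, we claim that
$$
\frac{\Gamma(yL)}{\Gamma(y)}\le\frac{\Gamma(y'L)}{\Gamma(y')}. \tag{8}
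$$
The elasticity $\epsilon(y):=y\Gamma'(y)/\Gamma(y)=y^2/(e^y-1-y)$ is decreasing, because its reciprocal is a power series with positive coefficients. The derivative of $\log(\Gamma(yL)/\Gamma(y))$ with respect to $\log y$ is $\epsilon(yL)-\epsilon(y)\ge0$. This proves (8).

Taking $J=[0,1]$ in (7) shows that $0\le M\le1$. Now let $r<v'<v<\bar v$. By Proposition 1(i), each waiting interval of $v$ lies in a waiting interval $J$ of $v'$. Summing (7) over these $J$ and then applying (8), we get
$$
M(v)\le\sum_JS(s_J)\frac{\Gamma(q(v)|J|)}{\Gamma(q(v))}\le\sum_JS(s_J)\frac{\Gamma(q(v')|J|)}{\Gamma(q(v'))}=M(v').\qquad∎
$$

### A.4 Proof of Theorem 1

(i) If $p(T)\ge\bar v$, there is almost surely no sale, and we take $A=\bar v$. Otherwise, Proposition 3 provides a random variable $A\in[r,\bar v]$ with $\mathbb P(A>v)=M(v+)$ for $v\in[r,\bar v)$. Then
$$
K(v)=\mathbb P(A>v)\,\Gamma(q(v))
$$
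outside a countable set. That set is null for both $dv$ and $d(1/q)$.

Proposition 2 now gives $R=\mathbb E\,R(r,A)$. Since $\Gamma(q)\,d(1/q)=d(h\circ q)$, it also gives
$$
\frac{X(v)}{q(v)}=\mathbb E\,h\big(q(\min\{A,v\})\big). \tag{9}
$$
Letting $v\uparrow\bar v$ yields $W=\mathbb E\,h(q(A))=\mathbb E\,W(r,A)$.

Under the policy $(r,a)$, the winner has valuation at least $v$ with probability $1-e^{-q(v)}$ if $r\le v\le a$. If $v>a$, the probability is $(1-e^{-q(a)})\,q(v)/q(a)$. Both expressions equal $q(v)\,h(q(\min\{a,v\}))$, so (9) shows that the distributions agree.

(ii) The functions $R(r,a)$ and $W(r,a)$ are continuous, so we may assume $a<\bar v$. For an integer $j\ge1$, define
$$
\theta(t)=a-(a-r)t^j,\qquad S(t)=e^{-t\,q(\theta(t))},\qquad
p(t)=\frac{rS(1)+\int_t^1\theta\,d(-S)}{S(t)}.
$$
The function $S$ is continuous and strictly decreasing, and $p$ is continuous with $p(1)=r$. The price $p(t)$ is a weighted average of values of $\theta$ on $[t,1]$, so $r\le p(t)\le\theta(t)$. For $s<t$, the price $p(s)$ is a weighted average of $p(t)$ and values of $\theta$ on $[s,t]$. Hence $p(s)\ge p(t)$, and $p$ is a schedule.

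Let $w(v)=\min\{t:\theta(t)\le v\}$ for $v\ge r$, and let $w(v)=\infty$ for $v<r$. Under the strategy $\max\{w(v),\alpha\}$, the types with target at most $t$ have measure $t\,q(\theta(t))$. The survival function is therefore $S$. By the definition of $p$,
$$
g_v(t)-g_v(s)=\int_s^t(\theta-v)\,d(-S).
$$
For $v\ge r$, the function $g_v$ thus increases strictly on $[0,w(v)]$ and is non-increasing afterwards, with $g_v(1)\ge0$. For $v<r$ it is negative. So the strategy is an equilibrium.

Let $j\to\infty$. For $t<1$ we have $S(t)\to e^{-tq(a)}$, which gives $W\to h(q(a))$. For $v\in(r,a)$ we have $w(v)\to1$, so $K(v)=\Gamma(q(v)w(v))\to\Gamma(q(v))$. For $v>a$ we have $K(v)=0$. Proposition 2 and dominated convergence give $R\to R(r,a)$.

Equation (3) follows from (i), (ii) and the continuity of $U(r,a)$. ∎

### A.5 Proof of Theorem 2

Fix $r\le a<\bar v$. For a continuous function $f$ of bounded variation on $[r,a]$, define
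$$
\mathcal L(f):=\big(1-e^{-q(r)}\big)f(r)+\int_r^a\Gamma(q)\,df.
$$
Integration by parts gives
$$
\mathcal L(f)=q(r)e^{-q(r)}f(r)+\Gamma(q(a))f(a)+\int_r^af\,d(-\Gamma\circ q).
$$
All weights in this expression are non-negative, so the linear functional $\mathcal L$ is monotone.

Put $\psi(v)=v-\beta/q(v)$ and $\phi(v)=1/(1-e^{-q(v)})$. Because $d(h\circ q)=\Gamma(q)\,d(1/q)$, we have $U(r,a)=\mathcal L(\psi)$. Also $\psi=u\phi\le U^{\rm con}\phi$. Therefore
$$
U(r,a)\le U^{\rm con}\,\mathcal L(\phi),\qquad
\mathcal L(\phi)=1+\int_{q(a)}^{q(r)}\frac{\Gamma(y)\,e^{-y}}{(1-e^{-y})^2}\,dy. \tag{10}
$$
The integrand equals the one in (1), so $1\le\mathcal L(\phi)\le\rho(\lambda)$.

(i) If $\beta\ge\bar\beta$, then $U^{\rm con}\le0$, and (10) gives $U(r,a)\le U^{\rm con}$. By continuity this extends to $a=\bar v$. Now apply (3).

(ii) If $\beta<\bar\beta$, then $U^{\rm con}>0$, and the same argument gives $U^{\rm dyn}\le\rho(\lambda)U^{\rm con}$.

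Suppose that $F$ has a continuous density on $(0,\bar v)$, and let $c$ maximize $u$. Since $u(c)>0$, we have $c\in(0,\bar v)$ and $\psi(c)>0$. The first-order condition is
$$
\big(1-e^{-q(c)}\big)\psi'(c)=-e^{-q(c)}q'(c)\,\psi(c).
$$
If $q'(c)=0$, then $\psi'(c)=1$ and this condition fails. Hence $q'(c)<0$ and $\psi'(c)>0$. For $a$ slightly above $c$,
$$
U(c,a)=u(c)+\int_c^a\Gamma(q)\,d\psi>U^{\rm con}.
$$

(iii) The function $y\mapsto\beta/y+1/(1-e^{-y})$ is convex on $(0,\infty)$ and has negative derivative. Fix $\delta\in(0,\lambda)$. Let $\nu$ equal this function on $[\delta,\lambda]$, and equal its tangent line at $\delta$ on $[0,\delta]$. Let $F$ be the law of $\nu(Y)$, where $Y$ is uniform on $[0,\lambda]$. This law is atomless and bounded, and $q(\nu(y))=y$.

We have $u(\nu(y))=1$ for $y\in[\delta,\lambda]$. By convexity, $u(\nu(y))\le1$ for $y<\delta$. Prices below $\nu(\lambda)$ give less than $1$. Hence $U^{\rm con}=1$, and in particular $\beta<\bar\beta$.

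Take $r=\nu(\lambda)$ and $a=\nu(\delta)$. Then $\psi=\phi$ on $[r,a]$, so $U(r,a)=\mathcal L(\phi)$. This tends to $\rho(\lambda)$ as $\delta\to0$, and (3) completes the proof of (iii).

Finally, with $z=e^y-1$, the integrand in (1) is $(z-\log(1+z))/z^2\in(0,1/2]$. It also equals $\sum_{j\ge1}je^{-jy}\Gamma(y)$, and
$$
\int_0^\infty je^{-jy}\Gamma(y)\,dy=\int_0^\infty ye^{-(j+1)y}\,dy=\frac1{(j+1)^2}.
$$
These facts give $\rho(x)\le1+x/2$ and $\rho(x)\uparrow\pi^2/6$. ∎

### A.6 Proof of Proposition 4

(i) Let $x(v)$ be the equilibrium winning probability of valuation $v$, averaged over arrival times. For each $\alpha$, equilibrium utility is convex in $v$, vanishes at $v=0$, and has the winning probability as a subgradient. Hence $x$ is non-decreasing, and the average payment of valuation $v$ is $vx(v)-\int_0^vx(z)\,dz$.

Let $\eta$ be the measure on $[0,\bar v)$ with $\eta([0,v])=x(v+)$. For all but countably many $v$, the average payment equals $\int_{[0,v]}c\,d\eta(c)$. Therefore
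$$
R=\int c\,q(c)\,d\eta(c),\qquad \int q\,d\eta=\mathbb P(\text{sale})\le1.
$$
A buyer who arrives at $\alpha$ wins with probability at most $\mathbb P(\tau^*\ge\alpha)$. So $x\le W$, and the total mass of $\eta$ is at most $W\le1$. Using $1/h(y)\le1+y$, we obtain
$$
U\le\int\big(c\,q(c)-\beta\big)\,d\eta=\int\frac{u}{h\circ q}\,d\eta\le U^{\rm con}\int(1+q)\,d\eta\le2U^{\rm con}.
$$

(ii) Let $n\ge3$. Low buyers arrive at rate $n$, with valuations uniform on $[1,1+1/n]$. High buyers arrive at rate $1/n$, with valuations uniform on $[n,n+1]$. Post the price $n-1$ on $[0,1)$ and the price $1$ at time $1$.

Let high buyers buy on arrival and low buyers target time $1$. Low buyers cannot profitably buy earlier. A high buyer who arrives before time $1$ gets at least $e^{-1/n}$ by buying at once. Any later target before time $1$ gives less, and targeting time $1$ gives at most $n\,e^{-1/n}h(n)<e^{-1/n}$. Valuations outside the support have an earliest best response in $\{\alpha,1,\infty\}$, which we assign to them. This is an equilibrium, and its revenue is
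$$
(n-1)\big(1-e^{-1/n}\big)+e^{-1/n}\big(1-e^{-n}\big)\longrightarrow2.
$$

For $v\ge1+1/n$ we have $q(v)\le1/n$ and $\Gamma(q(v))\le1/(2n^2)$. Treating the cases $r\le1+1/n$ and $r>1+1/n$ separately, we find in both that
$$
R(r,a)\le1+\frac1n+\frac{n+1}{2n^2}.
$$
By (3), $U^{\rm dyn}\le1+o(1)$ as $n\to\infty$. ∎

### A.7 Proof of Theorem 3

Put $n=\lambda/2$, $k=\sqrt{\lambda\beta}$ and $d=n-k>0$.

(i) The function $U(r,a)$ is the sum of a function of $r$ and a function of $a$, with derivatives
$$
\lambda(1-2r)\,e^{-q(r)}\qquad\text{and}\qquad\Gamma(q(a))\Big(1-\frac{\beta}{\lambda(1-a)^2}\Big).
$$
These two functions are maximized at $r=1/2$ and at $a^*=1-k/\lambda>1/2$. Starting from $U(a^*,a^*)=u(a^*)$ and integrating in $r$, we get
$$
U^{\rm dyn}=\Big(1-\frac kn\Big)(1-e^{-k})+\int_k^n\Big(1-\frac yn\Big)e^{-y}\,dy=\frac{d-e^{-k}(1-e^{-d})}{n}.
$$
This is (4).

(ii) Let $0<\beta<\lambda/4$. Let $c$ be an optimal constant price, and put $x=q(c)$ and $y=x-k$. Then
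$$
nU^{\rm con}=h(x)\,N,\qquad N:=xd-y^2/2>0.
$$
As a function of $\beta$, the value $U^{\rm con}$ is a maximum of affine functions. It is therefore convex, with right derivative at least $-h(x)$. By (4), the derivative of $U^{\rm dyn}$ is $-h(k)$. Hence $\log(U^{\rm con}/U^{\rm dyn})$ has a non-negative right derivative whenever $nU^{\rm dyn}\le h(k)N$. Write $E(z)=(e^z-1)/z$ and $b=yE(k)$. The last inequality rearranges to
$$
d-1+e^{-d}\le b\,(d-y/2), \tag{11}
$$
which we now prove.

The price $c$ is interior, and its first-order condition reads
$$
d-y=N\Big(\frac1x-\frac1{e^x-1}\Big)>0.
$$
Substituting $N/x=d-y^2/(2x)$ gives $N/(e^x-1)=y\,(1-y/(2x))$. Since $y<x$ and $N>0$, this forces $y>0$. Thus $0<y<d$ and $y\le b$. Moreover,
$$
d=\frac{y^2}{2x}+\frac Nx=y\Big[\frac y{2x}+\Big(1-\frac y{2x}\Big)E(x)\Big]\le yE(x).
$$
Let $B(s)=y\int_0^se^{kt}\,dt$, so that $B(s)\ge ys$ and $B(1)=b$. Then
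$$
yE(x)=\int_0^1e^{ys}\,dB(s)\le\int_0^1e^{B(s)}\,dB(s)=e^b-1.
$$
It follows that $1-e^{-d}\le\log(1+d)\le b$. Consequently,
$$
d-1+e^{-d}=\int_0^d(1-e^{-s})\,ds\le\frac{y^2}2+b\,(d-y)\le b\,(d-y/2),
$$
which is (11).

The ratio is continuous on $[0,\lambda/4)$, so it is non-decreasing there and smallest at $\beta=0$. At $\beta=0$,
$$
U^{\rm con}=\max_{y\in[0,\lambda]}(1-y/\lambda)(1-e^{-y}),
$$
and the maximizer solves $\ell(y)=\lambda$. This gives $\lambda U^{\rm con}=e^y-2+e^{-y}$, while $\lambda U^{\rm dyn}=\lambda-2+2e^{-\lambda/2}$. Since $\ell$ is a bijection of $(0,\infty)$, formula (5) follows. ∎

### A.8 Proof of Proposition 5

Write $p=p_m$ and $r=p(1)=1-mt_1$. Fix an equilibrium.

*Step 1: every waiting interval contains time $0$.* Suppose that some $v>r$ has a waiting interval $(s,t)$ with $s\in C_v$. Then $g_v(s)\ge g_v(t)>0$. By Proposition 1(iii), $H(z)-H(s)\le q(v)(z-s)$ for $z\in[s,t]$, with equality at both ends. Hence
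$$
\log g_v(z)\ge\log(v-p(z))-H(s)-q(v)(z-s),
$$
again with equality at both ends. The right side is concave in $z$, because $p$ is convex. So $g_v(z)\ge g_v(t)$ on $(s,t)$. This contradicts the fact that $t$ is the earliest optimal target of type $(v,z)$.

Thus $C_v=[w(v),1]$ for a non-increasing function $w$. We have $w\le t_1$, since the price is constant after $t_1$.

*Step 2: a differential equation.* Let $\theta(t)=\inf\{v\in(r,1]:w(v)\le t\}$, with $\inf\emptyset=1$. Then $H(t)=\lambda t(1-\theta(t))$. In particular, $\theta$ is continuous on $(0,1]$ and $H(t_1)=D$. Let $t_0'<t_1$ be the last zero of $H$, and fix $t\in(t_0',t_1)$.

We claim that $t$ maximizes $g_{\theta(t)}$ on $[0,1]$. Letting $v\downarrow\theta(t)$ shows that it does so on $[t,1]$. This rules out $\theta(t)=r$, because $g_r(t)<0=g_r(t_1)$. For $v\in(r,\theta(t))$, the maximum of $g_v$ on $[0,1]$ is attained at $w(v)>t$. Letting $v\uparrow\theta(t)$ shows that the maxima of $g_{\theta(t)}$ on $[0,1]$ and on $[t,1]$ coincide, which proves the claim. The maximum is positive, so $\theta(t)>p(t)$.

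Applying the claim at nearby times $s<t$ gives
$$
\log\frac{\theta(s)-p(t)}{\theta(s)-p(s)}\le H(t)-H(s)\le\log\frac{\theta(t)-p(t)}{\theta(t)-p(s)}.
$$
By the continuity of $\theta$, the function $H$ is continuously differentiable on $(t_0',t_1)$, with
$$
H'(t)=\frac{m}{\theta(t)-p(t)}=\frac{\lambda mt}{\lambda mt^2-H(t)}>0. \tag{12}
$$
This is CKM's differential equation in different variables. Viewed as a function of $H$, the quantity $\xi=\lambda mt^2$ satisfies the linear equation $d\xi/dH=2(\xi-H)$, with $\xi=D$ at $H=D$. Its solution is $\xi_D$. This proves (6) and shows that $t_0'=t_0$.

*Step 3: existence.* Define $H$ to be zero on $[0,t_0]$, by (6) on $[t_0,t_1]$, and as $\lambda t$ on $(t_1,1]$. Put $S=e^{-H}$ and $\theta(t)=1-H(t)/(\lambda t)$. On $[t_0,t_1]$ we have $1-\theta(t)=mt\,H(t)/\xi_D(H(t))$, and $z/\xi_D(z)$ is increasing on $[0,D]$. So $\theta$ decreases strictly from $1$ to $r$ on this interval. Let $w$ be its inverse there, with $w(v)=\infty$ for $v<r$.

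The strategy $\max\{w(v),\alpha\}$ generates $H$. For $v\ge r$, the function $g_v$ increases strictly on $[0,t_0]$. By (12), it has derivative $(\theta-v)H'S$ on $(t_0,t_1)$. From $t_1$ on, it is non-negative and non-increasing. For $v<r$ it is negative. The strategy is therefore an equilibrium. ∎

### A.9 Proof of Theorem 4

(i) Let $z=1-2\sqrt{\beta/\lambda}\in(0,1)$. By (4), $U^{\rm dyn}\le z$. The constant price $1-\sqrt{\beta/\lambda}$ yields $z\,(1-e^{-\sqrt{\lambda\beta}})$, which gives the bound.

(ii) Let $Z$ be a standard exponential variable. By Proposition 5, we may realize the sale time under $p_m$ as
$$
\tau^*=\sqrt{\xi_D(Z)/(\lambda m)}\quad\text{on }\{Z\le D\},
$$
with $\tau^*>t_1$ on $\{Z>D\}$. On the first event the revenue is $1-m\tau^*$. On the second it is zero, because the item is unsold or is sold at price zero. Hence, for some $\vartheta\in[0,1]$,
$$
1-U=\frac{m+\beta}{\sqrt{\lambda m}}\,\kappa_D+(1+\beta\vartheta)\,e^{-D},\qquad
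\kappa_D:=\int_0^De^{-z}\sqrt{\xi_D(z)}\,dz. \tag{13}
$$
By monotone convergence, $\kappa_D$ increases to $\kappa$ as $D\to\infty$.

Fix $D_0>0$. We have $m+\beta\ge2\sqrt{m\beta}$. Separating the cases $D\le D_0$ and $D>D_0$ in (13) gives, for every $m$,
$$
1-U\ge\min\big\{e^{-D_0},\ 2\kappa_{D_0}\sqrt{\beta/\lambda}\big\}.
$$
Letting $\lambda\to\infty$ and then $D_0\to\infty$ shows that $1-U^{\rm lin}\ge(2\kappa-o(1))\sqrt{\beta/\lambda}$.

For $m=\beta$, the quantity $D$ is proportional to $\lambda$, so (13) gives $1-U=(2\kappa+o(1))\sqrt{\beta/\lambda}$. By (4), $1-U^{\rm dyn}=(2+o(1))\sqrt{\beta/\lambda}$. Subtracting proves the asymptotic formula.

Finally, let $Y=Z+\tfrac12$, so that $\kappa=\mathbb E\sqrt Y$. Hölder's inequality gives
$$
\kappa^2\ge\frac{(\mathbb EY)^3}{\mathbb EY^2}=\frac{27/8}{13/4}=\frac{27}{26}>1.\qquad∎
$$
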